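# A Volume Argument for Orthogonalized Tensor Deflation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits orthogonalized deflation of an order-three spiked tensor with two correlated components. Seddik, Mahfoud and Debbah derived seven equations for the limiting singular value and alignments of the second deflation step. We show that their system is false as printed, and we prove a corrected system in the same seven unknowns. The proof applies one volume estimate twice, and all the equations come from maximizing a single quadratic function. The result covers the best rank-one approximations for every deflation parameter, whenever they align with the signal. It also covers all other aligned critical points whose values are at least $E_0\approx1.657$.

## 1. Introduction

The spiked tensor model of Montanari and Richard (2014) describes a low-rank signal hidden in Gaussian noise. Goulart et al. (2021) and Seddik et al. (2021) study its critical points through random matrices obtained by contracting the tensor. This approach has been extended to correlated spikes (Seddik et al., 2023b; Qi and Decurninge, 2025).

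Our subject is the main theorem, Theorem 3.7, of Seddik, Mahfoud and Debbah (2023a), cited below as [SMD]. It concerns a parameterized form of the deflation of Mackey (2008). The derivation in [SMD], the only one we know, differentiates the singular vectors with respect to the noise. It then evaluates each contraction by Stein's lemma and a resolvent expansion. It does not justify the required regularity or bound the discarded terms. Its derivative formula for the second step also ignores the projection, which itself depends on the noise.

We instead compare two estimates of the volume of the approximate critical points. This is an elementary form of the first-moment method of Auffinger et al. (2013), which Ben Arous et al. (2019) applied to spiked tensors. The closest work in method is Huang and Sellke (2023). They locate the exact and approximate critical points of multi-species spin glasses in a strong field, and formula (7) below is of the type given in their Lemma 4.4. Passing from a subexponential first moment to a model conditioned on a critical point is also a known idea (see Huang et al., 2024). So is controlling all Hessians by a net (see Subag, 2021).

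**Key contributions:**

1. We give one argument for both deflation steps (Proposition B.1). It uses no derivatives of singular vectors, no Stein's lemma and no resolvent expansion.
2. We recover the first-step equations of [SMD] and prove corrected second-step equations (Theorems 3.3 and 3.4). The corrections are necessary (Proposition 3.5).
3. For best rank-one approximations, which define the procedure in [SMD], we need neither its spectral-gap assumptions nor convergence along the whole sequence. Its assumptions can also be read as allowing non-maximizing critical points. We cover those only when their value is at least $E_0\approx1.657$, whereas the semicircle edge is about $1.633$.

## 2. Notations and Background

We write $[d]=\{1,\dots,d\}$ and $n=3p$. The tensor $Z\in\mathbb R^{p\times p\times p}$ has independent $\mathcal N(0,1/n)$ entries. A sequence of events is *rare* if $\limsup n^{-1}\log\mathbb P<0$. The indices $m,l\in[3]$ label modes.

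### 2.1. Tensor Notations and Contractions

**Products and norms:** We write $\circ$ for the entrywise product and $T\times_1P$ for the action of a matrix on the first mode. The spectral and Frobenius norms are $\|T\|$ and $\|T\|_F$.

**Triples:** A triple $\sigma=(\sigma_1,\sigma_2,\sigma_3)\in(\mathbb R^p)^3$ is *unit* if its three vectors have norm one. Put $\sigma^\otimes=\sigma_1\otimes\sigma_2\otimes\sigma_3$ and
$$Y_\sigma(\phi)=\phi_1\otimes\sigma_2\otimes\sigma_3+\sigma_1\otimes\phi_2\otimes\sigma_3+\sigma_1\otimes\sigma_2\otimes\phi_3 .$$
If $P_m$ projects mode $m$ onto $\sigma_m$, the orthogonal projection onto the space of tensors $Y_\sigma(\phi)$ is
$$\Pi_\sigma=P_2P_3+P_1P_3+P_1P_2-2P_1P_2P_3 .$$
We write $\Pi_\sigma^\perp=I-\Pi_\sigma$.

**Critical triples:** Let
$$\nabla T(\sigma)=\big(T(\cdot,\sigma_2,\sigma_3),\,T(\sigma_1,\cdot,\sigma_3),\,T(\sigma_1,\sigma_2,\cdot)\big),$$
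so that $\langle\nabla T(\sigma),\phi\rangle=\langle T,Y_\sigma(\phi)\rangle$. Its Jacobian $H_T(\sigma)$ is the $n\times n$ block contraction matrix. A unit triple is *$\delta$-critical with value $\lambda$* if $\|\nabla T(\sigma)-\lambda\sigma\|\le\delta$, and *critical* if $\delta=0$. A best rank-one approximation is a critical triple with value $\|T\|$.

### 2.2. Random Matrix and Tensor Theory

Besides Gaussian concentration, we use two known results. Both concern pure noise with independent entries.

**Fact 2.1** (Shlyakhtenko, 1996; see also Zhu, 2018). Let $\ell\in[0,1]$, and let $V$ be the symmetric $3\times3$ matrix with zero diagonal, $V_{12}=V_{13}=1$ and $V_{23}=\ell$. Consider a symmetric matrix with $p\times p$ blocks and, up to symmetry, independent $\mathcal N(0,V_{ml}/n)$ entries in block $(m,l)$. Its mean spectral measure converges weakly to a compactly supported law $\nu_\ell$. Near infinity, $\int(z-x)^{-1}d\nu_\ell(x)=\sum_mt_m(z)$, where the $t_m$ are analytic, vanish at infinity, and satisfy
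$$z\,t_m=\tfrac13+t_m\sum_lV_{ml}t_l.\tag{1}$$

We put $a=-t_1$ and $b=-t_2=-t_3$. These are the functions of [SMD, Definition 3.4] with parameter $\tau=-\ell$. For $\ell=1$ the law is a semicircle, and $t_m=-r/3$ with $r(z)=\frac34\big(-z+\sqrt{z^2-8/3}\big)$.

**Fact 2.2** (Bates and Sohn, 2025, Corollary 2.11; for the constant, Chen and Sen, 2017, Proposition 3). Let $\zeta_*\approx0.355$ be the root in $(0,1)$ of $(1-\zeta)(1+2\zeta)+3\zeta\log\zeta=0$. Then $\|Z\|$ converges in probability to
$$E_0=\frac{1+2\zeta_*}{\sqrt{3\zeta_*}}\approx1.657 .$$

By concentration, any fixed deviation of $\|Z\|$ from $E_0$ is rare. Apart from the crude bound $\|Z\|\le2$, we use Fact 2.2 only to show that best rank-one approximations have limiting value at least $E_0$.

## 3. Model & Main Results

### 3.1. Rank-two Spiked Tensor Model

As in [SMD], let
$$T_1=S+Z,\qquad S=\sum_{i=1}^2\beta_i\,x_i\otimes y_i\otimes z_i ,$$
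with fixed $\beta_i\ge0$ and unit signal vectors. Their inner products $\alpha_{ij}=\langle x_i,x_j\rangle=\langle y_i,y_j\rangle=\langle z_i,z_j\rangle$ do not depend on $p$.

### 3.2. Analysis of Orthogonalized Tensor Deflation

The first step selects a critical triple $(\hat u_1,\hat v_1,\hat w_1)$ of $T_1$, with value $\hat\lambda_1$. For $\gamma\in[0,1]$, the second selects a critical triple $(\hat u_2,\hat v_2,\hat w_2)$, with value $\hat\lambda_2$, of
$$T_2=T_1\times_1(I-\gamma\hat u_1\hat u_1^\top).$$
We denote the limits of the values by $\lambda_1,\lambda_2$, and those of the alignments by
$$\begin{gathered}
\langle\hat u_1,x_i\rangle,\langle\hat v_1,y_i\rangle,\langle\hat w_1,z_i\rangle\to\rho_{1i},\qquad
\langle\hat u_2,x_i\rangle\to\theta_{2i},\qquad
\langle\hat v_2,y_i\rangle,\langle\hat w_2,z_i\rangle\to\rho_{2i},\\
\langle\hat u_1,\hat u_2\rangle\to\kappa,\qquad
\langle\hat v_1,\hat v_2\rangle,\langle\hat w_1,\hat w_2\rangle\to\eta .
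\end{gathered}$$
As in the derivations of [SMD], alignments are signed and symmetric modes share their limits. Proposition B.1 itself does not need this symmetry.

Theorems 3.3 and 3.4 hold almost surely, simultaneously for all choices of critical triples and all subsequences along which the limits involved exist.

**Limiting Spectral Measure:** The following law is uniform, so it applies to triples that depend on the noise.

**Theorem 3.1.** *Let $f\in C_c^1(\mathbb R)$ and $\delta>0$. Outside a rare event, every triple with $\|\sigma_1\|\le1=\|\sigma_2\|=\|\sigma_3\|$ satisfies*
$$\Big|\tfrac1n\operatorname{tr}f(H_Z(\sigma))-\int f\,d\nu_{\|\sigma_1\|^2}\Big|\le\delta .$$

*Proof.* See Appendix B.1. ∎

The second-step matrix of [SMD] is $H_Z(\hat u_3,\hat v_2,\hat w_2)$, where $\hat u_3=(I-\gamma\hat u_1\hat u_1^\top)\hat u_2$. Its limiting law is therefore $\nu_\ell$ with
$$\ell=\lim\|\hat u_3\|^2=1-\gamma(2-\gamma)\kappa^2.\tag{2}$$
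Thus $\tau=-\ell$ replaces the value $\gamma\kappa^2-1+\kappa(\gamma-1)$ in [SMD, Theorem 3.6].

**Assumption 3.2** (for step $i$). The limiting alignments of step $i$ with the signal are not all zero. Moreover, either step $i$ is a best rank-one approximation, or $\lambda_i\ge E_0$.

#### 3.2.1. First Deflation Step

**Theorem 3.3.** *Under Assumption 3.2 for the first step, $\lambda_1\ge E_0$. With $t=-r(\lambda_1)/3$ and $h=-1/r(\lambda_1)$,*
$$\lambda_1+r(\lambda_1)=\sum_i\beta_i\rho_{1i}^3,\qquad h\rho_{1j}=\sum_i\beta_i\alpha_{ij}\rho_{1i}^2\quad(j\in[2]).\tag{3}$$

*Proof.* See Appendix B.3. ∎

#### 3.2.2. Second Deflation Step

Let $a=a(\lambda_2)$ and $b=b(\lambda_2)$, with $\ell$ as in (2). The limiting alignments of $\hat u_3$ with $\hat u_1$ and $x_i$ are
$$\kappa_3=(1-\gamma)\kappa,\qquad\theta_{3i}=\theta_{2i}-\gamma\kappa\rho_{1i}.$$
We use three abbreviations:
$$\begin{aligned}
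A&=h\kappa_3+a\eta^2-\textstyle\sum_i\beta_i\rho_{1i}^2\theta_{3i},\\
B&=h\eta+b\kappa_3\eta-\textstyle\sum_i\beta_i\rho_{1i}^2\rho_{2i},\\
\mu&=\textstyle\sum_i\beta_i\rho_{1i}\rho_{2i}^2+t\eta^2+2\eta B-2b\kappa_3 .
\end{aligned}\tag{4}$$

**Theorem 3.4.** *Under Assumption 3.2 for both steps, $\lambda_2\ge E_0$ and, for $j\in[2]$,*
$$\boxed{\begin{aligned}
\lambda_2+a+2\ell b&=\textstyle\sum_i\beta_i\theta_{3i}\rho_{2i}^2+\eta^2A+2\kappa_3\eta B,\\
\lambda_2\theta_{2j}+2b\theta_{3j}&=\textstyle\sum_i\beta_i\alpha_{ij}\rho_{2i}^2+(2\eta B-\gamma\mu)\rho_{1j},\\
\lambda_2\kappa&=(1-\gamma)\mu,\\
(\lambda_2+a+\ell b)\rho_{2j}&=\textstyle\sum_i\beta_i\alpha_{ij}\theta_{3i}\rho_{2i}+(\eta A+\kappa_3B)\rho_{1j},\\
(\lambda_2+a+\ell b)\eta&=\textstyle\sum_i\beta_i\theta_{3i}\rho_{1i}\rho_{2i}+t\kappa_3\eta+\eta A+\kappa_3B.
\end{aligned}}\tag{5}$$

*Proof.* See Appendix B.4. ∎

### 3.3. Comparison with the Printed System

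In our notation, the first and last equations of [SMD, Theorem 3.7] read
$$\begin{aligned}
\lambda_2+a+2b+\gamma\kappa\eta^2t-2\gamma\kappa^2b&=\textstyle\sum_i\beta_i\theta_{3i}\rho_{2i}^2,\\
\big[\lambda_2+a+(1-\gamma\kappa^2)b+\gamma\kappa t\big]\eta&=\textstyle\sum_i\beta_i\theta_{3i}\rho_{1i}\rho_{2i}.
\end{aligned}\tag{6}$$

**Proposition 3.5.** *For every $\gamma\in[0,1)$ there is an instance that satisfies Assumptions 3.1 and 3.5 of [SMD] and violates (6), with either value of $\tau$. For $\gamma=0$, both steps in this instance are best rank-one approximations.*

*Proof.* See Appendix B.5. ∎

**Case $\gamma=1$:** Here $\kappa=0$, $\ell=1$ and $a=b=r(\lambda_2)/3$. The fourth line of (5) differs from its printed counterpart by the term $\eta A\rho_{1j}$. Multiply the second line by $\beta_j\rho_{1j}^2$, sum over $j$, and use (3) and $\lambda_2+2a=-1/(3a)$. This gives
$$A=r(\lambda_2)\,t\,\Big(\sum_i\beta_i\rho_{1i}\rho_{2i}^2+t\eta^2\Big).$$
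So, in the setting of Theorem 3.4, the printed system for $\gamma=1$ also fails whenever $\rho_{11},\rho_{12}>0$ and $\eta\neq0$.

## 4. Conclusion and Future Work

One volume estimate describes both deflation steps, including the dependence of the second on the first. Three points remain outside this paper. (i) Like [SMD], we do not decide which solution of (5) is selected when there are several. (ii) We make no claim about non-maximizing critical points with value below $E_0$. (iii) The tuning of $\gamma$ proposed in [SMD] could be run with (5), but we have not tested this numerically.

## A. Some Key Lemmas

**Lemma A.1.** *The law $\nu_\ell$ is weakly continuous in $\ell$ and supported in $[-\sqrt{8/3},\sqrt{8/3}]$. For $\lambda\ge E_0$, the numbers $t_m=t_m(\lambda)$ are positive, $3t_m^2\le\zeta_*$, and*
$$\Phi:=\int\log(\lambda-x)\,d\nu_\ell(x)=\sum_{m<l}V_{ml}t_mt_l-\frac13\sum_m\log(3t_m).\tag{7}$$

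*Proof.* By (1), the coefficients of $t_m$ in powers of $1/z$ are polynomials in $\ell$ with nonnegative coefficients. They are therefore dominated by their values at $\ell=1$. Since they sum over $m$ to the moments of $\nu_\ell$, this gives the continuity and the support. It also gives
$$0<t_m\le-r(\lambda)/3\le-r(E_0)/3=\sqrt{\zeta_*/3}.$$

By (1), the right side of (7) equals
$$\lambda\sum_mt_m-\sum_{m<l}V_{ml}t_mt_l-\frac13\sum_m\log(3t_m)-1,$$
and this expression is stationary in each $t_m$. Its derivative in $\lambda$ is thus $\sum_mt_m=\Phi'$. Both sides of (7) are $\log\lambda+o(1)$ at infinity, so they agree. ∎

**Lemma A.2.** *Let $K$ be a positive semidefinite $3\times3$ matrix with diagonal entries $\zeta_m>0$ and off-diagonal entries in $[0,\zeta_*]$. Put $\psi(\zeta)=\zeta-1-\log\zeta$, and suppose that*
$$Q(q):=2\sum_mq_m(\zeta_m-1)-q^\top Kq-\sum_m\psi(\zeta_m)\le0\quad\text{for all }q\in\mathbb R^3 .$$
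*Then either every $\zeta_m$ equals $1$, or every entry of $K$ equals $\zeta_*$.*

*Proof.* Let $\Gamma(\zeta)=(\zeta\log\zeta-\zeta+1)/\psi(\zeta)$, with $\Gamma(1)=1$. Then
$$\psi(\zeta)=\frac{(\zeta-1)^2}{\zeta+\Gamma(\zeta)},\qquad\Gamma(\zeta_*)=2\zeta_* .$$
The function $F(x)=\log\Gamma(e^x)$ is odd, and
$$F'(x)=\frac{2\cosh x-2-x^2}{2x\sinh x-2\cosh x+2-x^2}=\frac{\sum_{j\ge2}x^{2j}/(2j)!}{\sum_{j\ge2}(2j-1)x^{2j}/(2j)!}.$$
So $1/F'$ is the mean of $2j-1$ under weights proportional to $x^{2j}/(2j)!$, $j\ge2$. Hence $0<F'\le1/3$, and $F'$ strictly decreases in $|x|$.

We claim that for $m\ne l$,
$$4K_{ml}^2\le\Gamma(\zeta_m)\Gamma(\zeta_l),\quad\text{with equality only if }\zeta_m=\zeta_l=K_{ml}=\zeta_* .\tag{8}$$
Let $\zeta=\sqrt{\zeta_m\zeta_l}$, so that $K_{ml}\le\min(\zeta,\zeta_*)$. If $\zeta\ge1$, the right side of (8) is at least $1>4\zeta_*^2$, because $F$ is odd and increasing. If $\zeta<1$, then $F(\log\zeta+x)+F(\log\zeta-x)$ strictly increases in $x\ge0$. Since $\Gamma$ strictly increases and $\Gamma(\zeta)/\zeta$ strictly decreases,
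$$\sqrt{\Gamma(\zeta_m)\Gamma(\zeta_l)}\ge\Gamma(\zeta)\ge2\min(\zeta,\zeta_*).$$
Equality in both places requires $\zeta_m=\zeta_l=\zeta_*$. This proves (8).

Now take $q_m=(\zeta_m-1)/(\zeta_m+\Gamma(\zeta_m))$. Then
$$Q(q)=\sum_{m<l}\Big[\tfrac12\Gamma(\zeta_m)q_m^2+\tfrac12\Gamma(\zeta_l)q_l^2-2K_{ml}q_mq_l\Big].$$
Each bracket is nonnegative by (8), so each vanishes. If some $q_m\ne0$, equality holds in (8) for both pairs containing $m$. All diagonal entries are then $\zeta_*$. Hence every $q_l\neq0$, and equality holds for all three pairs. ∎

## B. Proofs of the Main Results

### B.1. Limiting spectral measure

When $\|Z\|\le2$, both terms in Theorem 3.1 are equicontinuous in $\sigma$, uniformly in $p$. It therefore suffices to treat a net of $e^{O(n)}$ triples, with $\|\sigma_1\|$ in a fixed finite set.

Rotate a fixed triple to $(\sqrt\ell\,e_1,e_1,e_1)$. Deleting the first row and column of each block leaves a matrix with independent entries. By interlacing and Fact 2.1, the mean of $n^{-1}\operatorname{tr}f(H_Z(\sigma))$ tends to $\int f\,d\nu_\ell$.

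By the Hoffman–Wielandt inequality, this statistic is $O(n^{-1/2})$-Lipschitz in $Z$ for the Frobenius norm. The entries of $Z$ have variance $1/n$, so a fixed deviation has probability $e^{-\Omega(n^2)}$. A union bound finishes the proof. ∎

### B.2. The volume estimate

Fix $d\ge1$. The first $d$ coordinates of a vector form its *head*, and the others its *tail*. Consider
$$T=D+\omega\circ Z,$$
where $D$ is a fixed tensor supported on $[d]^3$ and $\omega$ is one of two weight patterns:

- **(I)** $\omega\equiv1$.
- **(II)** $\omega_{ijk}=0$ if at least two indices equal $1$; $\omega_{1jk}=1-\gamma$ for $j,k>1$; and $\omega_{ijk}=1$ otherwise.

The law of $T$ is invariant under rotations of the three tails.

Fix heads $c=(c_1,c_2,c_3)$ with $s_m:=1-\|c_m\|^2\ge0$. Their *reference triple* is $\sigma^\circ_m=c_m+\sqrt{s_m}\,e_{d+1}$. Let $\eta_m=0$ in case (I), and let $\eta_m$ be the first coordinate of $c_m$ in case (II). Put $\ell=1-\gamma(2-\gamma)\eta_1^2$ and
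$$\xi_1=1-\eta_2^2\eta_3^2,\qquad\xi_2=\ell-(1-\gamma)^2\eta_1^2\eta_3^2,\qquad\xi_3=\ell-(1-\gamma)^2\eta_1^2\eta_2^2 .$$
Thus $\xi_m/n$ is the variance of each tail coordinate of the $m$-th block of $\nabla T(\sigma^\circ)$. Below, $V$, $t_m=t_m(\lambda)$ and $\Phi$ refer to this $\ell$.

**Proposition B.1.** *Let $\lambda\ge E_0$, $c\ne0$ and $\xi_1,\xi_2,\xi_3>0$. Let $\mathcal E_\varepsilon$ be the event that $T$ has an $\varepsilon^2$-critical triple $\sigma^*$ with value $\lambda$ and head within $\varepsilon^2$ of $c$. Suppose that $\mathcal E_\varepsilon$ is not rare for any $\varepsilon>0$.*

*(a) We have $s_m=3t_m^2\xi_m$. With $\phi^\circ_m=t_ms_m^{-1/2}e_{d+1}$, the triple $\sigma^\circ$ is critical with value $\lambda$ for the deterministic tensor*
$$D+\omega\circ\omega\circ Y_{\sigma^\circ}(\phi^\circ).$$

*(b) In case (I), put $T^\sigma=\lambda\sigma^\otimes+\Pi_\sigma^\perp T$. For each $p$, let $\mathcal A$ be a set of (tensor, triple) pairs that is invariant under tail rotations. Suppose that every $\mathcal E_\varepsilon$ remains non-rare when we also require $(T,\sigma^*)\in\mathcal A$. Then, for every $\delta>0$, the event*
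$$\operatorname{dist}\big((T^{\sigma^\circ},\sigma^\circ),\mathcal A\big)\le\delta\tag{9}$$
*is not rare. Distances between tensors are taken in spectral norm.*

*Proof.* Constants $C$ do not depend on $p$ or $\varepsilon$. The notation $o(1)$ refers to $n\to\infty$ followed by $\varepsilon\to0$. Let $N=3(p-d)$, and write $v_k(\varrho)=(2\pi e\varrho^2/k)^{k/2}e^{O(\log k)}$ for the volume of a ball of radius $\varrho$ in $\mathbb R^k$.

Put $R(\sigma)=\nabla T(\sigma)-\lambda\sigma$. Let $\mathcal U\subset\mathbb R^N$ be the set of tails $z$ for which $\sigma=c+z$ satisfies
$$\max_m\big|\|z_m\|-\sqrt{s_m}\big|\le C\varepsilon^{3/4},\qquad\|R(\sigma)\|\le C\varepsilon^{3/4},\qquad\|\operatorname{tail}R(\sigma)\|\le\varepsilon+C\varepsilon^{3/2}.\tag{10}$$

**Step 1: a critical triple forces volume.** Work on $\mathcal E_\varepsilon\cap\{\|Z\|\le2\}$, where $\|T\|\le C$. Let $z^*$ be the tail of $\sigma^*$, and let $L$ be the tail submatrix of $H_T(\sigma^*)-\lambda I$. Taylor's formula gives
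$$\operatorname{tail}R(c+z^*+\Delta)=L\Delta+O(\varepsilon^2+\|\Delta\|^2).$$
On the ellipsoid $\Delta^\top(L^2+\sqrt\varepsilon\,I)\Delta\le\varepsilon^2$ we have $\|L\Delta\|\le\varepsilon$ and $\|\Delta\|\le\varepsilon^{3/4}$. Hence $z^*+\Delta\in\mathcal U$.

The matrix $L$ is also the tail submatrix of $H_Z(\sigma')-\lambda I$. Here $\sigma'=\sigma^*$, except that in case (II) the first coordinate of $\sigma_1^*$ is multiplied by $1-\gamma$. Thus $\|\sigma_1'\|^2=\ell+O(\varepsilon^2)$. Apply Theorem 3.1 and interlacing to a cutoff of $\frac12\log((x-\lambda)^2+\sqrt\varepsilon)$. On $\mathcal E_\varepsilon$, outside a rare event, we obtain
$$\operatorname{vol}\mathcal U\ge\frac{v_N(\varepsilon)}{\det(L^2+\sqrt\varepsilon\,I)^{1/2}}\ge v_N(\varepsilon)\,e^{-n(\Phi+o(1))}.\tag{11}$$

**Step 2: the expected volume.** Fix $\phi\in(\mathbb R^{d+1})^3$ and define
$$J(\phi)=\lambda\langle\sigma^\circ,\phi\rangle-\langle D,Y_{\sigma^\circ}(\phi)\rangle-\tfrac12\|\omega\circ Y_{\sigma^\circ}(\phi)\|_F^2 .$$
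Take a deterministic $z$ satisfying the first condition in (10). To bound $\mathbb P(z\in\mathcal U)$, rotate the tails so that $z_m=\|z_m\|e_{d+1}$. Then $\|\sigma-\sigma^\circ\|\le C\varepsilon^{3/4}$.

The $N-3$ coordinates of $R(\sigma)$ with index above $d+1$ involve disjoint sets of entries of $Z$, all outside $[d+1]^3$. They are independent centered Gaussians with variances $(\xi_m+o(1))/n$. The third condition in (10) confines them to a ball. We bound its probability by its volume times the maximal density.

The Gaussian variable $\langle T,Y_\sigma(\phi)\rangle$ involves only entries in $[d+1]^3$, so it is independent of those coordinates. The second condition in (10) forces it to be at least $\lambda\langle\sigma,\phi\rangle-o(1)$. By Markov's inequality for $e^{n\langle T,Y_\sigma(\phi)\rangle}$, this has probability at most $e^{-n(J(\phi)-o(1))}$.

Integrating over $z$ gives
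$$\mathbb E\operatorname{vol}\mathcal U\le v_{N-3}(\varepsilon+C\varepsilon^{3/2})\,e^{-n(J(\phi)-o(1))}\prod_mv_{p-d}\big(\sqrt{s_m}+C\varepsilon^{3/4}\big)\Big(\frac n{2\pi\xi_m}\Big)^{(p-d-1)/2}.$$
Compare this with (11) by Markov's inequality. Since $\mathcal E_\varepsilon$ is not rare, letting $n\to\infty$ and then $\varepsilon\to0$ yields
$$J(\phi)\le\Lambda:=\Phi+\frac12+\frac16\sum_m\log\frac{3s_m}{\xi_m}\qquad\text{for every }\phi.\tag{12}$$
Taking $\phi=0$ shows that every $s_m$ is positive.

**Step 3: the bound is attained.** Let $K$ be three times the Gram matrix of the three summands of $\omega\circ Y_{\sigma^\circ}(\phi^\circ)$. Its entries are
$$K_{mm}=\zeta_m:=3t_m^2\xi_m/s_m,\qquad K_{ml}=3V_{ml}t_mt_l\in[0,\zeta_*]\quad(m\ne l),$$
where the bound comes from Lemma A.1. Equations (1) and (7) become
$$3\lambda t_m=1+\sum_{l\ne m}K_{ml},\qquad6\Lambda=3+\sum_{m\ne l}K_{ml}-\sum_m\log\zeta_m .$$
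For $\phi_m=(1-q_m)\phi_m^\circ$ the term of $J$ containing $D$ vanishes, so
$$6J(\phi)=6\lambda\sum_m(1-q_m)t_m-(\mathbf 1-q)^\top K(\mathbf 1-q)=6\Lambda+Q(q).$$
By (12), Lemma A.2 applies.

Suppose that every entry of $K$ equals $\zeta_*$. Since $3t_m^2\le\zeta_*$, this forces $\ell=1$, $3t_m^2=\zeta_*$ and $s_m=\xi_m$. Then $\|c_m\|^2=1-\xi_m\le\prod_{l\ne m}\|c_l\|^2$ for every $m$. These norms are all below $1$, so $c=0$, which was excluded.

Hence every $\zeta_m=1$, that is, $s_m=3t_m^2\xi_m$. Then $Q(0)=0$, so $J(\phi^\circ)=\Lambda$. By (12), $\phi^\circ$ maximizes $J$. Its first-order condition is
$$\lambda\langle\sigma^\circ,\phi\rangle=\big\langle D+\omega\circ\omega\circ Y_{\sigma^\circ}(\phi^\circ),\,Y_{\sigma^\circ}(\phi)\big\rangle\qquad\text{for all }\phi,$$
which proves (a).

**Step 4: proof of (b).** For $\sigma=c+z^*+\Delta$ with $\Delta$ in the ellipsoid of Step 1, the conditions (10) give
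$$\|T-T^\sigma\|=\|\Pi_\sigma(T-\lambda\sigma^\otimes)\|\le C\varepsilon^{3/4}.$$
So when $(T,\sigma^*)\in\mathcal A$, the bound (11) still holds if we add to (10) the condition
$$\operatorname{dist}\big((T^\sigma,\sigma),\mathcal A\big)\le C\varepsilon^{3/4}.\tag{13}$$
For fixed $\sigma$, this condition depends only on $\Pi_\sigma^\perp Z$, while (10) depends only on $\Pi_\sigma Z$. The bound of Step 2 therefore gains the probability of (13) as a factor.

After the rotation in Step 2, the formula for $\Pi_\sigma$ gives $\|T^\sigma-T^{\sigma^\circ}\|\le C\varepsilon^{3/4}$ when $\|Z\|\le2$. For small $\varepsilon$, the new factor is thus at most the probability of (9) plus $\mathbb P(\|Z\|>2)$. This bound does not depend on $\varepsilon$. If (9) were rare, (12) would improve to $J(\phi^\circ)<\Lambda$, contradicting Step 3. ∎

### B.3. First deflation step

The *record* of a run of the procedure is the finite list of its values and alignments. Fix the number of steps, and fix which steps must be best approximations. Call a vector *attainable* if, for each of its neighborhoods, the event that some such run has its record there is not rare.

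Countably many neighborhoods with rare events cover the non-attainable vectors. By Borel–Cantelli, almost surely every limit point of records is attainable. It therefore suffices to prove both theorems for a fixed attainable vector.

Choose bases in which the signal vectors of each mode span the first $d\le2$ coordinates. The first-step alignments determine heads $c\neq0$, with reference triple $\sigma^\circ=(u_1,v_1,w_1)$. For a best approximation, $\hat\lambda_1$ is at least the norm of the all-tail block of $Z$, so $\lambda_1\ge E_0$ by Fact 2.2.

Apply Proposition B.1(a) in case (I) with $D=S$. Here $\xi_m=\ell=1$ and $t_m=t$. Writing $g=\phi^\circ$, we find that $\sigma^\circ$ is critical with value $\lambda_1$ for $S+Y_{\sigma^\circ}(g)$. Since $h=1/(3t)=\lambda_1-2t$, the conclusion reads
$$h\sigma^\circ=\nabla S(\sigma^\circ)+g,\qquad\langle g_m,\sigma_m^\circ\rangle=t,\qquad s_m=3t^2,\tag{14}$$
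with $g_m$ orthogonal to the signal vectors. Taking inner products of the first block with $u_1$ and $x_j$ gives (3). ∎

### B.4. Second deflation step

**Freezing the first step.** Write $\Pi=\Pi_{\sigma^\circ}$ and $P=I-\gamma u_1u_1^\top$. The criticality just proved says that $\Pi S+Y_{\sigma^\circ}(g)=\lambda_1u_1\otimes v_1\otimes w_1$. Hence
$$T_1^{\sigma^\circ}=S+Y_{\sigma^\circ}(g)+\Pi^\perp Z .$$
Change bases within the first $d+1$ coordinates so that $u_1=v_1=w_1=e_1$. Then $\Pi^\perp$ erases the entries with at least two indices equal to $1$. So
$$T_2^\circ:=T_1^{\sigma^\circ}\times_1P$$
is a tensor of type (II), with head dimension $d+1$ and $D=(S+Y_{\sigma^\circ}(g))\times_1P$. Because $s_m>0$, the signal vectors and $\sigma_m^\circ$ span this larger head. The second-step alignments therefore determine new heads $c'\ne0$.

For $\delta>0$, let $\mathcal A$ consist of the pairs $(T,\sigma)$ with the following properties:

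- $\sigma$ is unit and $\|T\|\le\beta_1+\beta_2+2$.
- $T\times_1(I-\gamma\sigma_1\sigma_1^\top)$ has a critical triple whose value and alignments, with the signal and with $\sigma$, are within $\delta$ of the prescribed ones.
- This triple is a best approximation, if the second step is required to be one.

By attainability, Proposition B.1(b) applies to $\mathcal A$. So for every $\delta$, on a non-rare event, $T_2^\circ$ has a $C\delta$-critical triple with value $\lambda_2$ and head within $C\delta$ of $c'$. For a best approximation we also have $\|T_2^\circ\|\le\lambda_2+C\delta$ on that event. The all-tail block of $T_2^\circ$ is pure noise, so $\lambda_2\ge E_0$ by Fact 2.2.

**The case $\eta^2<1$.** Here $\xi_1=1-\eta^4$ and $\xi_2=\xi_3=1-\kappa^2+\kappa_3^2(1-\eta^2)$. All three are positive, because $\gamma=1$ forces $\kappa=0$.

Let $(u_2,v_2,w_2)$ be the reference triple of $c'$, and put $u_3=Pu_2$ and $\sigma'=(u_3,v_2,w_2)$. By Proposition B.1(a), $(u_2,v_2,w_2)$ is critical with value $\lambda_2$ for $G\times_1P$, where
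$$G=S+Y_{\sigma^\circ}(g)+\Pi^\perp Y_{\sigma'}(\phi).$$
The vectors $\phi_m$ are orthogonal to the larger head, and $\langle\phi_m,\sigma_m'\rangle$ equals $-a,-b,-b$ for $m=1,2,3$. Computing $\Pi Y_{\sigma'}(\phi)$ gives
$$G=S+Y_{\sigma^\circ}(g')+Y_{\sigma'}(\phi),\qquad g'=g-(\eta^2\phi_1,\ \kappa_3\eta\,\phi_2,\ \kappa_3\eta\,\phi_3).$$
Each $g_m'$ is orthogonal to the signal vectors. By (14) and (4),
$$\langle g'_m,\sigma^\circ_m\rangle=t,\qquad\langle g_1',u_3\rangle=A,\qquad\langle g_2',v_2\rangle=\langle g_3',w_2\rangle=B .$$
We can now read off the contractions of $G$:
$$\begin{aligned}
G(u_3,v_2,w_2)&=S(u_3,v_2,w_2)+\eta^2A+2\kappa_3\eta B-a-2\ell b,\\
G(x_j,v_2,w_2)&=S(x_j,v_2,w_2)+2\eta B\rho_{1j}-2b\theta_{3j},\\
G(u_1,v_2,w_2)&=S(u_1,v_2,w_2)+t\eta^2+2\eta B-2b\kappa_3=\mu,\\
G(u_3,y_j,w_2)&=S(u_3,y_j,w_2)+(\eta A+\kappa_3B)\rho_{1j}-(a+\ell b)\rho_{2j},\\
G(u_3,v_1,w_2)&=S(u_3,v_1,w_2)+t\kappa_3\eta+\eta A+\kappa_3B-(a+\ell b)\eta .
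\end{aligned}$$
Criticality gives $\lambda_2u_2=P\,G(\cdot,v_2,w_2)$ and $\lambda_2v_2=G(u_3,\cdot,w_2)$. Pair the first identity with $u_2,x_j,u_1$ and the second with $y_j,v_1$. The results are the five lines of (5).

**The case $\eta^2=1$.** System (5) is unchanged when $\hat v_2$ and $\hat w_2$ are both negated, so take $\eta=1$. Then $\hat v_2-\hat v_1\to0$ and $\hat w_2-\hat w_1\to0$. The critical equations give $\hat\lambda_2\hat u_2-(1-\gamma)\hat\lambda_1\hat u_1\to0$. Hence
$$\kappa=1,\qquad\lambda_2=\kappa_3\lambda_1,\qquad\ell=\kappa_3^2,\qquad\theta_{2i}=\rho_{2i}=\rho_{1i}.$$
By (3) and (4), $A=\kappa_3t+a$, $B=t+\kappa_3b$ and $\mu=\lambda_1$. On substituting into (5), the terms in $a$ and $b$ cancel, and every line follows from (3) and $h=\lambda_1-2t$. ∎

### B.5. The counterexample

Take $\beta_2=0$, $0<\alpha_{12}<1$ and $\beta_1$ large. Let the first step be a best rank-one approximation. Almost surely $\|Z\|\le2$ for large $p$, and then $\hat\lambda_1\ge\beta_1-2$ and $S(\hat u_1,\hat v_1,\hat w_1)\ge\beta_1-4$. The alignments with $x_1,y_1,z_1$ therefore stay away from zero, and we may choose signs to make all three positive.

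Every limit point satisfies (14), whose proof used no symmetry between modes. The heads are thus $\sqrt{1-3t^2}$ times $x_1,y_1,z_1$, and
$$9\beta_1^2t^2(1-3t^2)=1 .$$
This equation has at most one positive root with $3t^2\le\zeta_*<1/2$. So the value and the alignments converge almost surely, with $\rho_{12}=\alpha_{12}\rho_{11}>0$.

The same triple is critical for $T_2$, with value $(1-\gamma)\hat\lambda_1$. Take it as the second step; for $\gamma=0$ it is a best approximation. Then $\kappa=\eta=1$ and $\theta_{2i}=\rho_{2i}=\rho_{1i}>0$. For large $\beta_1$, the value $\lambda_2$ lies outside the limiting spectrum for either value of $\tau$. The assumptions of [SMD] therefore hold.

The two right sides of (6) now coincide, while the left sides differ by $(1-\gamma)b$. The defining equation $(a+\lambda_2-\tau b)b=-1/3$ shows that $b\ne0$, so (6) fails. ∎
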